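# How Many Bags Does Polynomial Regression Need? With Application to Collinear Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagged polynomial regression replaces one large model by many low-degree polynomials, each fitted to a random group of covariates. We determine how well such pieces can be assembled into a general regression function $g$ when the covariates are dependent. Suppose the covariates are strongly log-concave relative to a correlation matrix $\Sigma$, and each of $M$ groups keeps a covariate with probability $1/B$. We prove that sums of degree-$J$ polynomials on these groups approximate $g$ with expected squared error at most $E[\nabla g'W\nabla g]$, where
$$W=\frac{\Sigma}{J+1}+\frac{\Sigma\log\big(I+(B-1)\Sigma^{-1}\big)}{\log M}.$$
There is no dimension factor, sparsity condition or eigenvalue condition, and the constants in both terms are sharp. A companion result covers discrete covariates. The bound is attained, up to a constant and a sampling term, by adding one regressor to each base regression. We also show that, under a curvature bound, polynomial least squares approximates marginal effects nearly as well as any polynomial of the same degree.

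## 1. Introduction

Applied researchers often want the accuracy of a neural network from a model whose coefficients they can read. Klosin and Vives-i-Bastida (2022) propose bagged polynomial regression (BPR) for this purpose. It fits low-degree polynomials on random groups of covariates and averages the fits. In their crop classification problem, ten quadratic models that each use 50 of 174 strongly collinear covariates are as accurate as a neural network.

The unresolved part of the theory is the approximation error. Their rate for BPR contains the approximation error of a single group, so it does not improve with the number of bags. The rough bound they propose for a partition of the covariates vanishes with the degree when $g$ is smooth enough. That cannot hold in general. If independent centered covariates $x_1$ and $x_2$ fall in different blocks, then $x_1x_2$ is orthogonal to the model at every degree. Many overlapping groups are needed, and the question is how many.

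Our first contribution answers this question. Theorem 2.1 gives the bound stated in the abstract. When $\Sigma=I$, a case that still allows dependent covariates, the squared error is at most
$$\left(\frac1{J+1}+\frac{\log B}{\log M}\right)E|\nabla g|^2 .$$
Any 1-Lipschitz function, including a network of any width and depth, is therefore matched to squared error $\varepsilon$ by degree $2/\varepsilon$ and $B^{2/\varepsilon}$ groups, whatever the number of covariates. Theorem 2.2 shows that no way of choosing groups of this size improves the order, at any well-conditioned design. Collinearity helps, since directions whose eigenvalue is much larger than $B$ lose almost nothing from subsampling. Theorem 2.3 gives a counterpart without log-concavity or smoothness.

Second, we give an estimator that attains the bound. Averaging separate fits does not do so in general, because it shrinks the signal. It suffices to pass each fit to the next base regression as one additional regressor.

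Third, we study marginal effects. Least squares targets the level of $g$, so its derivatives need not be accurate. Under a two-sided curvature bound with ratio $\kappa$, we show that the gradient of the least squares polynomial is within a factor $\sqrt\kappa$ of the best possible, in every dimension and degree.

**Relation to the literature.** Series regression theory treats the approximation error as an input (Newey, 1997; Belloni et al., 2015). Random subspace methods go back to Ho (1998). Their regression versions have been analyzed mainly for linear models (Elliott et al., 2013; Boot and Nibbering, 2019; LeJeune et al., 2020). For independent Gaussian covariates, our bound can be read off the Hermite expansion. That calculation is unavailable under dependence, because projections onto different groups do not commute.

The closest work concerns one polynomial in all the covariates. Bizeul and Klartag (2025) derive minimax rates from a Gaussian-type approximation property. Bizeul (2027) proves that property, with the exact constant, for strongly log-concave laws. His inequality is the case $B=1$ of Theorem 2.1(ii), and we claim no novelty for that case. Chandrasekaran et al. (2026) obtain low-degree approximations for dependent distributions from the decay of noise operators. Lemma A.3 is an operator form of this type of decay estimate. What we add is the sharp cost of restricting each polynomial to a random group, together with the reverse inequality in Theorem 2.4.

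The proofs borrow four tools:

- the heat flow identities of Klartag and Putterman (2021);
- complex interpolation of families of norms (Coifman and Semmes, 1993);
- the comparison of a noisy channel with an erasure channel (Polyanskiy and Wu, 2017);
- the sampling and relaxation arguments of Maurey, Jones (1992) and Barron (1993), used for random subspaces by Griebel and Oswald (2018).

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the law of $x$. The order on symmetric matrices and operators is $\preceq$. The class $H^1$ consists of locally Lipschitz $g$ with $E[g^2+|\nabla g|^2]<\infty$, and $\|\nabla g\|_W^2=E[\nabla g'W\nabla g]$. Polynomials of total degree at most $J$ form the space $\mathcal P_J$, with orthogonal projection $\Pi_J$. The letter $C$ denotes an absolute constant. Proofs are in the Appendix.

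## 2. Theoretical results

**Assumption 1 (Sampling model).** The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d. with $x_i\in\mathbb R^d$ and $y_i=g(x_i)+\epsilon_i$. Moreover $g\in L^2$, $E[\epsilon_i\mid x_i]=0$ and $E[\epsilon_i^2\mid x_i]\le\sigma^2$.

For a positive definite $\Sigma$, call a random vector *$\Sigma$-log-concave* if it has a density $e^{-V}$ with $V(x)-x'\Sigma^{-1}x/2$ convex. The value $V=+\infty$ is allowed.

**Assumption 2 (Covariates).** The vector $x$ is $\Sigma$-log-concave, and $\Sigma$ has unit diagonal.

The unit diagonal is a choice of units and does not affect the models below. Examples include Gaussian vectors with any nonsingular correlation matrix, their truncations to convex sets, and their reweightings by logit or probit selection probabilities. The matrix $\Sigma$ bounds the covariance of $x$ from above. The researcher does not need to know it.

**Definition 1 (Polynomial ensemble).** Fix $B\ge1$ and integers $M\ge1$, $J\ge0$. Draw groups $S_1,\dots,S_M\subset\{1,\dots,d\}$ by including each covariate in each group independently with probability $1/B$, independently of the data. Set
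$$\mathcal H=\Big\{\sum_{m=1}^Mq_m(x_{S_m}):\deg q_m\le J\Big\},\qquad c_M^2(g)=E\min_{f\in\mathcal H}\|g-f\|^2 .$$

The expected group size is $F=d/B$. Each group is distributed as one block of a random assignment of the covariates to $B$ blocks. Klosin and Vives-i-Bastida (2022) fix the group size and allow degree $J$ in each variable. Our approximation upper bounds also hold for that larger dictionary on the groups of Definition 1.

For $M>1$, define
$$W=\frac{\Sigma}{J+1}+\frac{\Sigma\log\big(I+(B-1)\Sigma^{-1}\big)}{\log M}.\tag{2.1}$$

**Theorem 2.1 (Approximation error).** *Let Assumption 2 hold and let $M\ge2$.*

*(i) Let $0<u\le\log M$, and let $\xi\sim N\big(0,\Sigma(e^{u\Sigma^{-1}W}-I)\big)$ be independent of $x$. For every $g\in L^2$,*
$$c_M^2(g)\le\frac{E\operatorname{Var}\big(g(x)\mid x+\xi\big)}{1-e^{-u}}.\tag{2.2}$$

*(ii) For every $g\in H^1$,*
$$c_M^2(g)\le E[\nabla g'W\nabla g].\tag{2.3}$$

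*(iii) For a single group and $g\in H^1$, $c_1^2(g)\le\frac e{e-1}E[\nabla g'W_1\nabla g]$, where $W_1$ is (2.1) with $\log M$ replaced by $1$.*

Part (i) needs no smoothness, so it applies to classification rules. Its numerator is the error of the best predictor of any kind that observes all $d$ covariates with Gaussian measurement error. When $\Sigma^{-1}W$ is small and $u=1$, that measurement error has covariance close to $W$, and the factor in (2.2) is below $1.6$. Thus $W$ acts as the bandwidth matrix of the ensemble.

Part (ii) separates the cost of low degree from the cost of small groups. Part (iii) bounds the analogue of the term $\bar c_K^2$ in the BPR rate of Klosin and Vives-i-Bastida (2022). By Jensen's inequality, it also bounds the error of the equally weighted average of the population base fits.

The converse, and our results on derivatives, use an upper bound on the curvature.

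**Assumption 3 (Bounded curvature).** $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq\kappa\Sigma^{-1}$ everywhere.

**Theorem 2.2 (Lower bound).** *Let Assumptions 2 and 3 hold with $\Sigma=I$. Draw the groups as in Definition 1, or by any scheme, random or not, in which each has at most $d/B$ members. Put $\gamma=1$ if $x\sim N(0,I)$ and $\gamma=1/(100\kappa^3)$ otherwise. For every $k\in\{1,\dots,d\}$,*
$$\sup_{g\in H^1\text{ nonconstant}}\ \frac{c_M^2(g)}{E|\nabla g|^2}\ \ge\ \gamma\max\left\{\frac1{J+1},\ \frac{1-MB^{-k}}k\right\}.\tag{2.4}$$

Suppose $M\ge B\ge2$ and $d\ge k=\lceil\log(2M)/\log B\rceil$. Then (2.3) and (2.4) agree up to a factor depending only on $\kappa$. For Gaussian covariates, take instead $k=\lceil\log(M\log M)/\log B\rceil$ and let $M\to\infty$ with $d\ge k$. This shows that neither coefficient in (2.1) can be reduced. Section 4 shows that the dependence on large eigenvalues is also sharp.

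Log-concavity excludes categorical covariates. The next assumption allows them. It bounds the largest eigenvalue of additive dictionaries, conditionally on any set of covariates.

**Assumption 4 (Bounded conditional correlation).** There is $\eta\ge0$ such that, for every $U\subset\{1,\dots,d\}$ and all square-integrable $h_j(x_U,x_j)$, $j\notin U$, with $E[h_j\mid x_U]=0$,
$$E\Big(\sum_{j\notin U}h_j\Big)^2\le(1+\eta)\sum_{j\notin U}Eh_j^2 .$$

Independent covariates have $\eta=0$. For binary covariates this is the spectral independence of Anari et al. (2020), which holds with bounded $\eta$ in many graphical models.

**Theorem 2.3 (General covariates).** *Let $x$ have any law on $\mathbb R^d$ that satisfies Assumption 4. Let $M\ge2$ and $1/B\le q<1$, and let $U$ contain each covariate independently with probability $q$. For every $g\in L^2$,*
$$E\inf_{f_1,\dots,f_M\in L^2}\Big\|g-\sum_{m=1}^Mf_m(x_{S_m})\Big\|^2\le\frac{E\operatorname{Var}(g\mid x_U)}{1-M^{-\theta}},\qquad\theta=\frac{(1-q)^{1+\eta}}{(1+\eta)\log B}.\tag{2.5}$$

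The base learners here have unrestricted degree. For fixed $\eta$, a number of small groups polynomial in $B$ comes within a factor of two of the best predictor that sees a random 99% of the covariates. This holds for every target and every $d$.

We turn to marginal effects. Let $c_J'(g)=\min_{q\in\mathcal P_J}\|\nabla(g-q)\|_\Sigma$ be the smallest gradient error available at degree $J$.

**Theorem 2.4 (Marginal effects).** *Under Assumptions 2 and 3, every $g\in H^1$ satisfies*
$$\sum_{J\ge0}\|g-\Pi_Jg\|^2\ \le\ \|\nabla g\|_\Sigma^2\ \le\ \kappa\sum_{J\ge0}\|g-\Pi_Jg\|^2.\tag{2.6}$$
*Consequently, for every $J$,*
$$\|\nabla(g-\Pi_Jg)\|_\Sigma\le\sqrt\kappa\,c_J'(g).\tag{2.7}$$

For $x\sim N(0,\Sigma)$, (2.6) is the classical identity for Hermite expansions. The left inequality is a summed form of the inequality of Bizeul (2027) and does not use Assumption 3. The right inequality implies the Markov–Bernstein bound $\|\nabla q\|_\Sigma^2\le\kappa J\|q\|^2$ on $\mathcal P_J$; see Kosov (2026) for bounds of that type under product measures. Having both sides in summed form is what gives (2.7) with no loss in the degree.

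## 3. Chained Polynomial Regression on Random Groups

Theorem 2.1(ii) concerns the best element of $\mathcal H$, which the plain average need not approach. If $x\sim N(0,I)$, $g$ is linear with mean zero and $J\ge1$, the average of the population base fits converges to $g/B$. The following modification removes this shrinkage.

> **Algorithm 1 (Chained polynomial regression).**
>
> **Input:** the sample, the degree $J$, the inclusion probability $1/B$ and the number of groups $M$.
>
> Set $\hat g_0=0$. For $m=1,\dots,M$:
> 1. Draw $S_m$ as in Definition 1.
> 2. Regress $y_i$ by least squares on $\hat g_{m-1}(x_i)$ and the monomials of degree at most $J$ in $x_{i,S_m}$. Call the fitted function $\hat g_m$.
>
> **Output:** $\hat g=\hat g_M$.

Any measurable least squares solution may be used. Each regression has one more coefficient than a base regression of BPR. The output is a sum of polynomials on the groups, so its coefficients and derivatives are available in closed form.

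Let $a(g)$ be the infimum over $u$ of the right side of (2.2). The proof of Theorem 2.1 shows that $a(g)\le E[\nabla g'W\nabla g]$ for $g\in H^1$. Put $\bar k=1+M(1+F)^J$.

**Theorem 3.1 ($L^2$ rates).** *Let Assumptions 1 and 2 hold, with $M\ge2$ and $\delta\in(0,1)$. If $n\ge C^{J+1}\bar k/\delta$, then with probability at least $1-\delta$,*
$$\|\hat g-g\|^2\le\frac C\delta\left(a(g)+\frac{\sigma^2\bar k}n\right).\tag{3.1}$$

For example, let $\Sigma=I$, $d\ge2$ and $E|\nabla g|^2\le1$, with $\sigma$ fixed. Take $M=\lceil n^{1/4}\rceil$ and $J=\lfloor c\log n/\log d\rfloor$ for a small absolute constant $c$. For every group size $F\in[1,d]$, the squared error is $O_p(\log d/\log n)$. Bizeul and Klartag (2025, Corollary 1.7) show that this is the minimax rate for Lipschitz functions of Gaussian covariates when $d^5\le n\le e^{c\sqrt d\log d}$. In that range, restricting each regression to a small group costs nothing in rate.

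**Corollary 3.1 (Rates for marginal effects).** *Add Assumption 3 to the conditions of Theorem 3.1. Let $\ell=\lfloor J/2\rfloor$ and $B_*=1+(B-1)/\lambda_{\min}(\Sigma)$. With probability at least $1-\delta$,*
$$\|\nabla\hat g-\nabla g\|_\Sigma^2\le\frac{C\kappa}\delta\left(c_\ell'(g)^2+\frac{J(\kappa B_*)^\ell}{\sqrt M}\|g\|^2+\frac{J\sigma^2\bar k}n\right).\tag{3.2}$$
*The average partial derivatives satisfy $|\Sigma^{1/2}E_x[\nabla\hat g-\nabla g]|^2\le\kappa\|\hat g-g\|^2$, where $E_x$ averages over a new draw of $x$.*

With enough groups and observations, the marginal effects of the ensemble are thus comparable in accuracy to those of the best polynomial of half the degree in all $d$ covariates.

## 4. Application: Collinear covariates

### 4.1. Why few bags can be enough

In a direction with eigenvalue $\lambda$, the second term of $W$ is the fraction
$$\frac{\log(1+(B-1)/\lambda)}{\log M}\tag{4.1}$$
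of $\lambda$. At the settings of the crop study, $d=174$, $F=50$ and $M=10$, this fraction is $0.54$ for $\lambda=1$ and $0.02$ for $\lambda=50$. These numbers only illustrate the formula. We have not checked Assumption 2 on those data.

Collinearity can remove the dimension from the sample size as well. Consider targets with $E|\nabla g|^2\le L^2/d$. One example is a Lipschitz network applied to a fixed number of weighted averages of the covariates, with weights of order $1/d$. When the covariates share strong common factors, such a target can have variance of order one.

**Corollary 4.1 (Diffuse targets).** *Let Assumptions 1 and 2 hold, with $M\ge2$ and $E|\nabla g|^2\le L^2/d$. Then*
$$c_M^2(g)\le L^2\left(\frac1{J+1}+\frac1{F\log M}\right).$$
*For fixed $F$, $L$ and $\sigma$, there is $c>0$ such that Algorithm 1 with $M=\lceil n^{1/4}\rceil$ and $J=\lfloor c\log n\rfloor$ has $\|\hat g-g\|^2=O_p(1/\log n)$, uniformly in $d\ge F$ and $\Sigma$.*

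### 4.2. Sharpness

The logarithmic profile in (4.1) cannot be improved at any value of $(B-1)/\lambda$.

**Proposition 4.1.** *For all $s,\varepsilon>0$ there exist a design $x\sim N(0,\Sigma)$, values of $B$ and $M$, and a nonconstant $g$ with the following properties. The function $g$ depends only on a principal component with eigenvalue $\lambda$, we have $|(B-1)/\lambda-s|<\varepsilon$, and for all large $J$,*
$$c_M^2(g)\ge(1-\varepsilon)E[\nabla g'W\nabla g].$$

## 5. Conclusion

An ensemble of polynomials on random groups approximates a regression function about as well as an unrestricted predictor that sees the covariates through noise with covariance $W$. The matrix $W$ is explicit in the degree, the group size, the number of groups and the dependence among the covariates. One extra regressor per base fit turns this into an estimator with guarantees for predictions and marginal effects.

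Two limits remain. The bounds with restricted degree require strong log-concavity, which rules out multimodal designs. The worst-case error also falls only logarithmically in the number of groups. Theorem 2.2 shows that the second limit cannot be removed unless the groups are adapted to the target or more is assumed about it.

## Appendix A: Proofs of Results

We use three standard facts about a $\Sigma$-log-concave vector $x$ (Brascamp and Lieb, 1976; Saumard and Wellner, 2014).

- **(F1)** If $L$ has full row rank, then $Lx$ is $L\Sigma L'$-log-concave.
- **(F2)** If $\xi\sim N(0,\Omega)$ is independent of $x$, then $x+\xi$ is $(\Sigma+\Omega)$-log-concave.
- **(F3)** For $g\in H^1$, $\operatorname{Var}(g)\le\|\nabla g\|_\Sigma^2$.

With $\xi$ as in (F2), define a self-adjoint operator $K[\Omega]$ on $L^2$ by
$$\langle f,K[\Omega]f\rangle=E\big(E[f(x)\mid x+\xi]^2\big).$$
It satisfies $0\preceq K[\Omega]\preceq I$ and decreases in $\Omega$. For positive definite $\Omega$, the conditional law of $x$ given $x+\xi$ is $\Omega$-log-concave. Hence (F3) gives
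$$\langle g,(I-K[\Omega])g\rangle=E\operatorname{Var}(g\mid x+\xi)\le\|\nabla g\|_\Omega^2.\tag{A.1}$$

Since $x$ has Gaussian tails, polynomials are dense in $L^2$. Write $f_k=(\Pi_k-\Pi_{k-1})f$, with $\Pi_{-1}=0$, and define the degree operator by $\mathcal Nf=\sum_kkf_k$.

### A.1. Auxiliary lemmas

**Lemma A.1 (Interpolation).** *Let $K_\tau$, $0\le\tau\le1$, be operators on a separable real Hilbert space with $0\preceq K_\tau\preceq I$. For $f,h$ in a dense subspace, suppose that $\langle h,K_\tau f\rangle$ is continuous on $[0,1]$, is $C^2$ on $(0,1)$, and satisfies*
$$\langle f,\ddot K_\tau f\rangle+2\langle h,\dot K_\tau f\rangle+\langle h,K_\tau h\rangle\ge0,\tag{A.2}$$
*where dots denote derivatives of the bilinear forms. If $K_1\preceq R$ for a bounded, positive, invertible $R$, then $K_\tau\preceq R^\tau$ for all $\tau\in[0,1]$.*

*Proof.* Suppose first that the space is finite dimensional, and complexify it. Splitting into real and imaginary parts shows that (A.2) holds for complex $f,h$, with the real part taken in the middle term.

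Fix $v$. For $z=\tau+i\varsigma$, put $f(z)=R^{-z/2}v$ and $\phi(z)=\langle f(z),K_\tau f(z)\rangle$. Since $f$ is holomorphic,
$$(\partial_\tau^2+\partial_\varsigma^2)\phi=\langle f,\ddot K_\tau f\rangle+4\operatorname{Re}\langle\partial_zf,\dot K_\tau f\rangle+4\langle\partial_zf,K_\tau\partial_zf\rangle .$$
This is nonnegative by (A.2) with $h=2\partial_zf$. So $\phi$ is subharmonic, and it is bounded and continuous on the strip $0\le\tau\le1$. On both edges $\phi\le\|v\|^2$, because $R^{-i\varsigma/2}$ is unitary, $K_0\preceq I$ and $K_1\preceq R$. The maximum principle for a strip gives $R^{-\tau/2}K_\tau R^{-\tau/2}\preceq I$, which is the claim.

In general, let $E_j$ project onto increasing finite-dimensional subspaces of the dense subspace, with dense union. The finite-dimensional case gives $E_jK_\tau E_j\preceq(E_jRE_j)^\tau$ for $\tau>0$. The operators $E_jRE_j$ are uniformly bounded and converge strongly to $R$. Approximating $r\mapsto r^\tau$ uniformly by polynomials shows that their powers converge strongly to $R^\tau$. ∎

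The next two lemmas do not require $\Sigma$ to have unit diagonal.

**Lemma A.2 (Gaussian noise).** *Let $x$ be $\Sigma$-log-concave, and let $\Gamma$ be positive definite and commute with $\Sigma$. Put $\Omega_\tau=\Sigma(e^{\tau\Gamma}-I)$. Then $K_\tau=K[\Omega_\tau]$ satisfies the hypotheses on $K_\tau$ in Lemma A.1.*

*Proof.* Take $f,h$ bounded and continuous, and let $\xi_\tau\sim N(0,\Omega_\tau)$. Continuity at $\tau=0$ follows from
$$E\operatorname{Var}(f\mid x+\xi_\tau)\le E\big(f(x)-f(x+\xi_\tau)\big)^2\to0 .$$

For $\tau>0$, let $\rho=e^{-\psi}$ be the density of $x+\xi_\tau$. Let $v$ and $w$ be the conditional means of $f(x)$ and $h(x)$ given $x+\xi_\tau=y$. The derivatives of $v$, $w$ and $\psi$ in $(\tau,y)$ are polynomials in $y$ and in conditional moments. They grow at most polynomially in $y$, locally uniformly in $\tau$ (Klartag and Putterman, 2021, proof of Lemma 2.2). As $\rho$ has Gaussian tails, we may differentiate under the integral and integrate by parts.

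Put $G=\dot\Omega_\tau=\Sigma\Gamma e^{\tau\Gamma}$. The path was chosen so that
$$\dot G=G(\Sigma+\Omega_\tau)^{-1}G.$$
Both $\rho$ and $v\rho$ solve the heat equation $\partial_\tau=\frac12\operatorname{tr}(G\nabla^2)$. Therefore $\dot v=\frac12\operatorname{tr}(G\nabla^2v)-\nabla\psi'G\nabla v$, and likewise for $w$. Let $\mathcal Lv=\operatorname{tr}(G\nabla^2v)-\nabla\psi'G\nabla v$. Integration by parts gives
$$\langle h,\dot K_\tau f\rangle=-\int\nabla w'G\nabla v\,\rho=\int w\,\mathcal Lv\,\rho,$$
$$\langle f,\ddot K_\tau f\rangle=\int\Big[\operatorname{tr}\big((G\nabla^2v)^2\big)+2\nabla v'G\nabla^2\psi\,G\nabla v-\nabla v'\dot G\nabla v\Big]\rho,$$
$$\int(\mathcal Lv)^2\rho=\int\Big[\operatorname{tr}\big((G\nabla^2v)^2\big)+\nabla v'G\nabla^2\psi\,G\nabla v\Big]\rho .$$
For $G=I$ these are equations (13), (32) and (33) of Klartag and Putterman (2021). A linear change of variables gives them for constant $G$, and the time dependence of $G$ contributes the term with $\dot G$.

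By (F2), $\nabla^2\psi\succeq(\Sigma+\Omega_\tau)^{-1}$, so $G\nabla^2\psi\,G\succeq\dot G$. Hence $\langle f,\ddot K_\tau f\rangle\ge\int(\mathcal Lv)^2\rho$. The left side of (A.2) is then at least $\int(\mathcal Lv+w)^2\rho\ge0$. ∎

**Lemma A.3 (Noise and degree).** *If $x$ is $\Sigma$-log-concave and $t>0$, then*
$$K[t\Sigma]\preceq(1+t)^{-\mathcal N}\preceq\Pi_J+(1+t)^{-(J+1)}(I-\Pi_J).$$

*Proof.* The second inequality is immediate. For the first, a linear change of variables lets us take $\Sigma=I$. For bounded or polynomial $h$, put $H(x)=E[h(x+\xi)\mid x]$ with $\xi\sim N(0,sI)$. Parseval's identity for the Hermite expansion in $\xi$ reads
$$E[h(x+\xi)^2\mid x]=\sum_{k\ge0}\frac{s^k}{k!}|\nabla^kH(x)|^2,\tag{A.3}$$
where $|\nabla^kH|^2$ sums the squares of all ordered partial derivatives of order $k$.

Let $h$ be bounded. Working down from the top degree, choose $q\in\mathcal P_{k-1}$ so that all derivatives of $H-q$ of order below $k$ have mean zero. Applying (F3) $k$ times gives
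$$\|H-q\|^2\le E|\nabla^kH|^2\le k!\,s^{-k}Eh(x+\xi)^2 .$$
If $f\perp\mathcal P_{k-1}$, then $E[f(x)h(x+\xi)]=\langle f,H-q\rangle$. Taking the supremum over $h$ yields $\langle f,K[sI]f\rangle\le k!\,s^{-k}\|f\|^2$.

Fix an integer $j$ and put $\mathcal N_j=\min(\mathcal N,j)$. Split a general $f$ into $f_0,\dots,f_{j-1}$ and the remainder. By Cauchy–Schwarz,
$$K[sI]\preceq(j+1)!\,s^{-\mathcal N_j}.$$
For $s>t$, apply Lemmas A.1 and A.2 with $\Gamma=\log(1+s)I$ and $\tau=\log(1+t)/\log(1+s)$. This gives
$$K[tI]\preceq\big((j+1)!\big)^\tau s^{-\tau\mathcal N_j}.$$
As $s\to\infty$, we have $\tau\to0$ and $s^\tau\to1+t$. Thus $K[tI]\preceq(1+t)^{-\mathcal N_j}$. Now let $j\to\infty$. ∎

**Lemma A.4 (Deletion and noise).** *Let $z$ be $b\Sigma$-log-concave, where $b>0$ and $\Sigma$ has unit diagonal. Let $S$ be a group as in Definition 1 and $\zeta\sim N(0,b(B-1)I)$, with $z,S,\zeta$ independent. For square-integrable $\phi(z)$,*
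$$E\big(E[\phi\mid z+\zeta]^2\big)\le E\big(E[\phi\mid S,z_S]^2\big).$$

*Proof.* Assume $B>1$, the other case being trivial. Let $\mathcal F_j$ be generated by $S\cap\{1,\dots,j\}$, by the coordinates of $z$ in that set, and by $z_i+\zeta_i$ for $i>j$. The two sides of the claim correspond to $\mathcal F_0$ and $\mathcal F_d$. It suffices to compare $\mathcal F_{j-1}$ with $\mathcal F_j$.

Let $\mathcal G$ be generated by their common observations, those with index $i\ne j$. Given $S$, these observations and $z_j$ form a full-rank linear image of $(z,\zeta)$. By (F1) this image is $\tilde\Sigma$-log-concave, where the diagonal entry of $\tilde\Sigma$ for $z_j$ equals $b$. The corresponding diagonal entry of $\tilde\Sigma^{-1}$ is at least $1/b$. So $z_j$ is $b$-log-concave conditionally on $\mathcal G$.

Put $\chi=E[\phi\mid\mathcal G,z_j]$. Since $\mathcal F_j$ reveals $z_j$ with probability $1/B$,
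$$E\big(E[\phi\mid\mathcal F_j]^2\big)=E\big(E[\phi\mid\mathcal G]^2\big)+B^{-1}E\operatorname{Var}(\chi\mid\mathcal G).$$
On the other hand, $E[\phi\mid\mathcal F_{j-1}]=E[\chi\mid\mathcal G,z_j+\zeta_j]$. Apply Lemma A.3 conditionally on $\mathcal G$, in dimension one, with $J=0$ and $t=B-1$. It shows that this variable has conditional variance at most $B^{-1}\operatorname{Var}(\chi\mid\mathcal G)$, as required. ∎

**Lemma A.5 (Sampling).** *Let $Q_1,\dots,Q_M$ be i.i.d. orthogonal projections taking finitely many values, with $M\ge2$. Put $T=EQ_1$, $R=(I+(M-1)T)/M$ and $h=R^{-1}g$. Define $e_M(g)=E\|g-M^{-1}\sum_mQ_mh\|^2$. For $0<\tau\le1$,*
$$e_M(g)=\|g-Th\|^2+\frac{E\|Q_1h-Th\|^2}M=\frac{\langle g,(R^{-1}-I)g\rangle}{M-1}\le\frac{\langle g,(I-R^\tau)g\rangle}{1-M^{-\tau}}.\tag{A.4}$$

*Proof.* The first equality is the bias–variance decomposition. We have $g-Th=(I-T)h/M$ and $E\|Q_1h-Th\|^2=\langle h,T(I-T)h\rangle$. The two terms therefore sum to $\langle h,(I-T)Rh\rangle/M$. Since $(I-T)/M=(I-R)/(M-1)$, the second equality follows.

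The spectrum of $R$ lies in $[1/M,1]$. On that interval,
$$\frac{r^{-1}-1}{M-1}\le\frac{1-r^\tau}{1-M^{-\tau}}.$$
Indeed, the two sides agree at the endpoints, and as functions of $r^\tau$ the left is convex and the right is affine. The spectral theorem gives the inequality. ∎

### A.2. Proof of Theorem 2.1

Let $Q_S$ project onto polynomials of degree at most $J$ in $x_S$, and let $P_Sf=E[f\mid x_S]$. Use Lemma A.5 with $Q_m=Q_{S_m}$, so that $c_M^2(g)\le e_M(g)$. Define
$$1+t=M^{1/(J+1)},\qquad\Gamma=(\log M)\Sigma^{-1}W,\qquad\Omega_\tau=\Sigma(e^{\tau\Gamma}-I).$$
By (2.1), $e^\Gamma=(1+t)(I+(B-1)\Sigma^{-1})$. Hence
$$\Omega_1=t\Sigma+(1+t)(B-1)I.$$

Let $z=x+\xi$ with $\xi\sim N(0,t\Sigma)$. By (F2), $z$ is $(1+t)\Sigma$-log-concave. For $f\in L^2$, apply Lemma A.4 to $\phi=E[f\mid z]$ with $b=1+t$. This gives
$$\langle f,K[\Omega_1]f\rangle\le E\big(E[f\mid S,z_S]^2\big).$$

Fix $S$. Since $\xi$ is independent of $x$, we have $E[f\mid z_S]=E[P_Sf\mid x_S+\xi_S]$. By (F1), $x_S$ is $\Sigma_{SS}$-log-concave, and $\xi_S\sim N(0,t\Sigma_{SS})$. Lemma A.3 applied to $x_S$ gives
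$$E\big(E[f\mid z_S]^2\big)\le\|Q_Sf\|^2+M^{-1}\big(\|f\|^2-\|Q_Sf\|^2\big).$$
This also holds when $S$ is empty. Averaging over $S$ yields $K[\Omega_1]\preceq R$. Lemmas A.1 and A.2 now give
$$K[\Omega_\tau]\preceq R^\tau,\qquad0\le\tau\le1.\tag{A.5}$$

Combining (A.4) with (A.5),
$$e_M(g)\le\frac{\langle g,(I-K[\Omega_\tau])g\rangle}{1-M^{-\tau}}.$$
With $u=\tau\log M$, this proves (i) and also $e_M(g)\le a(g)$. For (ii), use (A.1) and note that $\Omega_\tau/(1-M^{-\tau})\to W$ as $\tau\to0$.

For (iii), observe that the derivation of (A.5) holds for any real $M>1$, and take $M=e$. Since $1-r\le(1-r^\tau)/\tau$ on $[0,1]$,
$$(1-e^{-1})c_1^2(g)=\langle g,(I-R)g\rangle\le\tau^{-1}\|\nabla g\|_{\Omega_\tau}^2 .$$
The right side tends to $\|\nabla g\|_{W_1}^2$ as $\tau\to0$. ∎

### A.3. Proof of Theorem 2.2

A nonzero $g\in\mathcal P_{J+1}$ orthogonal to $\mathcal P_J$ has $c_M^2(g)=\|g\|^2$. Theorem 2.4, proved independently below, gives $E|\nabla g|^2\le\kappa(J+1)\|g\|^2$. In the standard Gaussian case one may take $\kappa=1$. This proves the first bound.

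Under either sampling scheme, a uniformly random set of $k$ covariates lies in $S_m$ with probability at most $B^{-k}$. So some fixed set $A$ of size $k$ lies in no group with probability at least $1-MB^{-k}$. It suffices to find a nonzero $g\in H^1$ with
$$E[g\mid x_{-j}]=0\quad(j\in A),\qquad E|\nabla g|^2\le\gamma^{-1}k\|g\|^2.\tag{A.6}$$
Such a $g$ is orthogonal to $\mathcal H$ whenever no group contains $A$. For $x\sim N(0,I)$, take $g=\prod_{j\in A}x_j$.

In general, write $x=(a,b)$ with $a=x_A$, and let $m(b)=\arg\min_aV(a,b)$. By the implicit function theorem, $m$ is $C^1$ and its Jacobian has norm at most $\kappa$. Put
$$z=a-m(b),\qquad V_0(x)=V(a,b)-V(m(b),b),\qquad g=z_1\cdots z_k\,e^{-\kappa|z|^2+V_0}.$$
Then $ge^{-V}=z_1\cdots z_k\,e^{-\kappa|z|^2}e^{-V(m(b),b)}$ is odd in each $z_j$. This gives the first part of (A.6).

For fixed $b$, the function $g^2e^{-V}$ is proportional to $\prod_jz_j^2\,e^{-\Phi(z)}$, where $\Phi=2\kappa|z|^2-V_0$. We have $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $3\kappa I\preceq\nabla^2\Phi\preceq4\kappa I$. In particular $g\in L^2$. Let $\tilde E$ denote expectation under the density $g^2e^{-V}/\|g\|^2$. Integration by parts in $z$ gives
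$$\tilde E[z'\nabla\Phi]=3k,\qquad\tilde E[z_j^{-2}]=\tilde E[z_j^{-1}\partial_j\Phi].$$
The first identity implies $\tilde E|z|^2\le k/\kappa$. The second, with Cauchy–Schwarz, implies
$$\tilde E\sum_jz_j^{-2}\le\tilde E|\nabla\Phi|^2\le16\kappa k .$$

The Jacobian of $x\mapsto z$ has norm at most $\sqrt2\kappa$. Also $\nabla_xV_0=\nabla V(a,b)-\nabla V(m(b),b)$ has norm at most $\kappa|z|$. By Minkowski's inequality,
$$\frac{(E|\nabla g|^2)^{1/2}}{\|g\|}=\big(\tilde E\,|\nabla_x\log|g||^2\big)^{1/2}\le\sqrt2\kappa\big(4\sqrt{\kappa k}+2\sqrt{\kappa k}\big)+\sqrt{\kappa k}\le10\kappa^{3/2}\sqrt k .$$
This is the second part of (A.6). ∎

### A.4. Proof of Theorem 2.3

The computation is a version of the local-to-global argument for higher-order random walks; see Alev and Lau (2020). Let $E_p$ average over sets containing each index independently with probability $p$. Put
$$T_p=E_pP_S,\qquad G_S=\sum_{j\in S}(P_S-P_{S\setminus j}),\qquad\Delta_j^S=P_{S\cup j}-P_S .$$
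Write $\mathsf D=p\,d/dp$. For any function $\phi$ of $S$,
$$\mathsf DE_p\phi(S)=E_p\sum_{j\in S}[\phi(S)-\phi(S\setminus j)].$$
Therefore
$$\mathsf DT_p=E_pG_S=\frac p{1-p}E_p\sum_{j\notin S}\Delta_j^S,$$
$$\mathsf D^2T_p=E_p\Big[G_S+\sum_{i\ne j\in S}\big(P_S-P_{S\setminus i}-P_{S\setminus j}+P_{S\setminus\{i,j\}}\big)\Big].$$

Expanding $G_S^2$ gives the same bracket, with $P_{S\setminus i}P_{S\setminus j}$ in place of $P_{S\setminus\{i,j\}}$. With $S'=S\setminus\{i,j\}$, these two operators differ by $\Delta_j^{S'}\Delta_i^{S'}$. After reindexing,
$$E_pG_S^2-\mathsf D^2T_p=\frac{p^2}{(1-p)^2}E_p\sum_{i\ne j\notin S}\Delta_j^S\Delta_i^S\ \preceq\ \frac{\eta p}{1-p}\,\mathsf DT_p.\tag{A.7}$$
The inequality is Assumption 4 applied to $h_j=\Delta_j^Sf$.

Let $\omega(p)=\int_p^1(1-r)^\eta r^{-1}dr$. Define $K_\tau=T_p$, where $p$ solves $\omega(p)=\tau\omega(1/B)$. Then $d/d\tau=-\beta\mathsf D$ with $\beta=\omega(1/B)(1-p)^{-\eta}$. By (A.7),
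$$\dot K_\tau=-\beta E_pG_S,\qquad\ddot K_\tau=\beta^2\Big(\mathsf D^2T_p+\frac{\eta p}{1-p}\mathsf DT_p\Big)\succeq\beta^2E_pG_S^2 .$$
Since $P_SG_S=G_S$, the left side of (A.2) is at least $E_p\|\beta G_Sf-P_Sh\|^2\ge0$.

Use Lemma A.5 with $Q_m=P_{S_m}$. Then $K_1=T\preceq R$, so Lemma A.1 gives $T_q\preceq R^\tau$ for $\tau=\omega(q)/\omega(1/B)$. Finally, $\omega(q)\ge(1-q)^{1+\eta}/(1+\eta)$ and $\omega(1/B)\le\log B$, so $\tau\ge\theta$. Now (2.5) follows from (A.4). ∎

### A.5. Proof of Theorem 2.4

By a linear change of variables, take $\Sigma=I$. The sum in (2.6) equals $\sum_kk\|g_k\|^2$. Lemma A.3 and (A.1) give
$$\sum_k\frac{1-(1+t)^{-k}}t\|g_k\|^2\le E|\nabla g|^2.$$
Letting $t\to0$ and using Fatou's lemma proves the left inequality.

We prove the right inequality on $\mathcal P_r$ by induction on $r$, the case $r=0$ being trivial. Let $v$ be a vector of polynomials of degree at most $r-1$, with Jacobian $Dv$. Put $\nabla^*v=\nabla V'v-\operatorname{div}v$, and let $\mathcal N$ act on each coordinate. Integration by parts and the induction hypothesis give
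$$\|\nabla^*v\|^2=E[v'\nabla^2V\,v]+E\operatorname{tr}\big((Dv)^2\big)\le\kappa\|v\|^2+\sum_jE|\nabla v_j|^2\le\kappa\|(\mathcal N+1)^{1/2}v\|^2 .$$
For $q\in\mathcal P_r$, take $v=(\mathcal N+1)^{-1}\nabla q$ in the identity $E[\nabla q'v]=\langle q,\nabla^*v\rangle$. This yields
$$\|(\mathcal N+1)^{-1/2}\nabla q\|\le\sqrt\kappa\,\|q\|,\tag{A.8}$$
which extends to complex coefficients.

Now let $q=\sum_{k=1}^rq_k$ have mean zero. Since $\nabla q_k$ has degree at most $k-1$,
$$\Psi(z):=(\mathcal N+1)^{z-1/2}\,\nabla\,\mathcal N^{1/2-z}q=\sum_{1\le j\le k\le r}(j/k)^{z-1/2}(\nabla q_k)_{j-1}.$$
Only ratios $j/k\le1$ occur, so $\Psi$ is holomorphic and bounded on $\operatorname{Re}z\ge0$. Imaginary powers are unitary, so (A.8) gives $\|\Psi(z)\|\le\sqrt\kappa\|\mathcal N^{1/2}q\|$ on the imaginary axis. By the maximum principle for a half-plane, the same bound holds for $\Psi(1/2)=\nabla q$. This completes the induction.

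For $g\in H^1$, the left inequality shows that $\sum_kk\|g_k\|^2<\infty$. Hence $\nabla\Pi_rg$ is Cauchy in $L^2$. The density is locally bounded below, so the limit is the weak gradient $\nabla g$. This proves (2.6). Finally, for every $q\in\mathcal P_J$,
$$E|\nabla(g-\Pi_Jg)|^2\le\kappa\sum_{k>J}k\|g_k\|^2\le\kappa\sum_kk\|(g-q)_k\|^2\le\kappa E|\nabla(g-q)|^2,\tag{A.9}$$
which gives (2.7). ∎

### A.6. Proof of Theorem 3.1

We prove (3.1) with the smaller quantity $e_M(g)$ in place of $a(g)$. In the notation of Section A.2, put $g^*=Th$, $b=\|g-g^*\|^2$ and $v=E\|Q_Sh-g^*\|^2$. By (A.4), $b+v/M=e_M(g)$. Let $\|\cdot\|_n$ be the empirical norm and
$$D_m=E\big[\|y-\hat g_m\|_n^2-\|y-g^*\|_n^2\big].$$

At step $m$, the function $(1-\alpha)\hat g_{m-1}+\alpha Q_{S_m}h$ is feasible for every $\alpha\in[0,1]$. Given the data and the earlier groups, $Q_{S_m}h$ has mean $g^*$. The bias–variance decomposition and convexity give
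$$D_m\le(1-\alpha)D_{m-1}+\alpha^2v.$$
With $\alpha=2/(m+1)$, induction yields $D_M\le4v/(M+1)$.

The difference $f=\hat g-g^*$ lies in $\mathcal H^*=\mathcal H+\mathbb Rg^*\subset\mathcal P_J$. This space is independent of the data. Its dimension $k^*$ satisfies
$$Ek^*\le1+M\,E\binom{|S|+J}J=1+M\sum_i\binom Ji\binom diB^{-i}\le\bar k .$$
Let $\hat\Pi$ be the empirical projection onto $\mathcal H^*$. Then
$$\|y-\hat g\|_n^2-\|y-g^*\|_n^2=\|f\|_n^2-2\langle f,\hat\Pi(y-g^*)\rangle_n\ge\tfrac12\|f\|_n^2-2\|\hat\Pi(y-g^*)\|_n^2 .$$
By Assumption 1, $E\|\hat\Pi(y-g^*)\|_n^2\le b+\sigma^2\bar k/n$. Therefore
$$E\|f\|_n^2\le8e_M(g)+4\sigma^2\bar k/n.\tag{A.10}$$

To pass to the population norm, we use two published results.

- Under a log-concave law, $(Eq^4)^{1/2}\le C^JEq^2$ for all $q\in\mathcal P_J$ (Carbery and Wright, 2001; see also Bizeul and Klartag, 2025, Proposition 2.3).
- Suppose $(Eq^4)^{1/2}\le\mathsf h\,Eq^2$ on a $k$-dimensional space and $n\ge C\mathsf h^2(k+\log(2/\delta'))$. Then, with probability at least $1-\delta'$, $\|q\|_n^2\ge\|q\|^2/2$ throughout that space (Oliveira, 2016, Theorem 1.1).

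By Markov's inequality, $k^*\le3\bar k/\delta$ with probability at least $1-\delta/3$. Conditionally on such groups, these results give $\|f\|^2\le2\|f\|_n^2$ with probability at least $1-\delta/3$. Apply Markov's inequality to (A.10) at level $\delta/3$, and use $\|\hat g-g\|^2\le2\|f\|^2+2b$. ∎

### A.7. Proof of Corollary 3.1

The argument for (A.9) shows that $\sum_{k>\ell}k\|g_k\|^2\le c_\ell'(g)^2$. Since $\hat g\in\mathcal P_J$, Theorem 2.4 gives
$$\|\nabla(\hat g-g)\|_\Sigma^2\le\kappa\big(J\|\hat g-g\|^2+c_\ell'(g)^2\big).\tag{A.11}$$
By Section A.6, it remains to bound $Je_M(g)$.

Let $q=\Pi_\ell g$ and $1+s=M^{1/(J+1)}B_*$. Then $\Omega_1\preceq s\Sigma$, so $K[s\Sigma]\preceq R$. Change variables so that $\Sigma=I$. The polynomial $\tilde q=e^{-s\Delta/2}q$, with $\Delta$ the Laplacian, satisfies $E[\tilde q(x+\xi)\mid x]=q(x)$ for $\xi\sim N(0,sI)$.

Repeated use of (2.6) gives $E|\nabla^iq|^2\le\kappa^i\frac{\ell!}{(\ell-i)!}\|q\|^2$. By (A.3),
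$$E\tilde q(x+\xi)^2\le(1+\kappa s)^\ell\|q\|^2.$$
Hence $\langle f,q\rangle^2\le(1+\kappa s)^\ell\|q\|^2\langle f,Rf\rangle$ for every $f$. Taking $f=R^{-1}q$ gives
$$\langle q,R^{-1}q\rangle\le(\kappa B_*)^\ell\sqrt M\,\|g\|^2.$$

By (A.4), $e_M$ is a nonnegative quadratic form bounded by $\|\cdot\|^2$. Therefore
$$e_M(g)\le2e_M(q)+2\|g-q\|^2\le\frac{4(\kappa B_*)^\ell}{\sqrt M}\|g\|^2+\frac{2c_\ell'(g)^2}{\ell+1}.$$
Since $J\le2(\ell+1)$, this and (A.11) prove (3.2).

For the last claim, integration by parts gives $E\nabla f=E[f\nabla V]$ for $f\in H^1$, as in Stoker (1986). It also gives $E[\nabla V\nabla V']=E\nabla^2V\preceq\kappa\Sigma^{-1}$. Apply Cauchy–Schwarz with $f=\hat g-g$. ∎

### A.8. Proofs of Corollary 4.1 and Proposition 4.1

For the corollary, $\Sigma\preceq dI$ because $\operatorname{tr}\Sigma=d$, and $\lambda\log(1+(B-1)/\lambda)\le d/F$ for every $\lambda>0$. Thus
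$$W\preceq d\left(\frac1{J+1}+\frac1{F\log M}\right)I,$$
and the first claim follows from (2.3). For small $c$ depending on $F$, we have $\bar k=O(n^{1/2})$ and $C^{J+1}=O(n^{1/4})$. Theorem 3.1 gives the second claim. ∎

For the proposition, let $x_j=\sqrt\varrho\,z+\sqrt{1-\varrho}\,\nu_j$, where $z,\nu_1,\dots,\nu_d$ are independent standard normals and $\varrho=1/(sF)$. The top eigenvalue is $\lambda=1+(d-1)\varrho$. With $B=d/F$, we have $(B-1)/\lambda\to s$ as $d\to\infty$.

Let $H_k$ be the normalized Hermite polynomial of degree $k$, and let $g$ be $H_k$ evaluated at the standardized sum of all covariates. Then
$$E[\nabla g'W\nabla g]=k\left(\frac1{J+1}+\frac{\log(1+(B-1)/\lambda)}{\log M}\right).\tag{A.12}$$

Fix $k$, $M$ and $F$, and let $d\to\infty$. Then $E(g-H_k(z))^2\to0$. The groups are disjoint with probability tending to one, and their sizes converge in law to independent Poisson variables with mean $F$.

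For disjoint nonempty groups, let $z_m$ be the standardized sum over $S_m$, and put
$$r_m=\operatorname{corr}(z,z_m)^2=\frac{\varrho|S_m|}{\varrho|S_m|+1-\varrho}.$$
By exchangeability and Mehler's formula, the conditional means of $H_k(z)$ and of each $H_k(z_{m'})$ given $x_{S_m}$ are multiples of $H_k(z_m)$. So the residual from projecting $H_k(z)$ on $H_k(z_1),\dots,H_k(z_M)$ is orthogonal to every function of a single group. Its norm bounds the distance from $H_k(z)$ to $\mathcal H$ from below, for every $J$.

Now let $F\to\infty$, so that $r_m\to r=1/(1+s)$ in probability. The inner products $E[H_k(z)H_k(z_m)]$ tend to $r^{k/2}$, and $E[H_k(z_m)H_k(z_{m'})]$ tends to $r^k$ for $m\ne m'$. The squared norm of the residual therefore tends to
$$\frac{1-r^k}{1+(M-1)r^k}.$$

Choose $k=\lceil\log(M\log M)/\log(1+s)\rceil$. As $M\to\infty$, this expression tends to one, and so does $k\log(1+s)/\log M$. Taking $M$, then $F$, then $d$ and finally $J$ large, the proposition follows from (A.12). ∎
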